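# A Note on Separating Change Points by Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a CUSUM procedure is restarted after every alarm, the stretches between alarms are disjoint intervals, and with high probability each contains a change point. We ask how strong a signal must be for every change point to receive such an interval of its own, and whether any other method, online or offline, can do with less. The answer is governed by the top eigenvalue of a tridiagonal matrix built from the spacings and jump sizes. For $T$ sub-Gaussian observations, minimal spacing $\Delta$ and minimal jump $\kappa$, we find the exact critical value of $\kappa^2\Delta/\{\sigma^2\log(T/\Delta)\}$. It solves a variational problem and lies between $18.8$ and $21$, whereas $16$ is enough if the intervals may overlap. The restarted CUSUM procedure attains it.

## 1 Introduction

Yu, Madrid Padilla, Wang and Rinaldo (2020, Algorithm 4) monitor a stream with several mean changes by running a CUSUM scan and discarding all past data at each alarm. With high probability, and whatever the means are, every alarm then certifies a change since the previous one. The drawback is that delays interact. A late alarm leaves a short baseline for the next change, which makes the next alarm later still. Their analysis avoids this feedback by taking the signal so strong that no delay exceeds a quarter of the spacing. We determine exactly when the feedback defeats the procedure, and whether a different method could give the same certificates from a weaker signal.

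**Assumption 1.** We observe $X_i=f_i+\xi_i$, $i=1,\dots,T$, where $f\in\mathbb R^T$ is arbitrary. The $\xi_i$ are independent and $\mathbb E\exp(x\xi_i)\le\exp(x^2\sigma^2/2)$ for all real $x$, with $\sigma$ known.

By Gaussian noise we mean $\xi_i\sim N(0,\sigma^2)$. We call $\eta$ a change point if $f_\eta\ne f_{\eta+1}$. The interval $(e,t]=\{e+1,\dots,t\}$ *contains* this change point if $e<\eta<t$.

**Definition 1.** A data-dependent family $\mathcal I$ of intervals is *valid* at level $\alpha$ if, for every $f\in\mathbb R^T$, with probability at least $1-\alpha$ all its members contain a change point. It is *local* if whether $(e,t]\in\mathcal I$ is determined by $e$, $t$ and $X_{e+1},\dots,X_t$.

A valid family may be computed offline, and its members may overlap.

A *window* is a deterministic interval $W=(\eta_0,\eta_{m+1}]$. We denote the change points it contains by $\eta_1<\dots<\eta_m$, their absolute jump sizes by $\kappa_1,\dots,\kappa_m$, and the spacings by $\Delta_k=\eta_{k+1}-\eta_k$, $k=0,\dots,m$. Nothing is assumed about $f$ outside $W$.

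**Definition 2.** The family $\mathcal I$ *separates* $W$ if it has disjoint members $I_1,\dots,I_m\subset W$ such that $I_k$ contains $\eta_k$. It does so *with delay $d$* if, in addition, each $I_k$ ends no later than $\eta_k+d$.

Our results are as follows.

- We give finite sample upper and lower bounds for separating a single window. Both depend on the top eigenvalue of a tridiagonal matrix, whose diagonal entries are the inverses of the usual signal-to-noise ratios.
- For any fixed pattern of spacings and jumps, we find the exact boundary for separating many windows with that pattern. Above it the restarted CUSUM procedure succeeds, and below it no valid family does.
- We deduce the exact phase transition in terms of the minimal spacing, the minimal jump size, the permitted delay and the number of change points.
- We show that separating $(T/\Delta)^\theta$ change points raises the critical constant by a term of order $\theta^{2/3}$ as $\theta\to0$. For detection the corresponding order is $\theta^{1/2}$.

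Section 2 analyses the procedure, Section 3 establishes its optimality, and Section 4 discusses limitations. Proofs are in the Appendices.

### 1.1 Relevant literature

Restarted scans are studied by Maillard (2019), Yu et al. (2020) and, under a regret criterion, Gafni, Iyengar and Zeevi (2026). Offline, Wang, Yu and Rinaldo (2020) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) locate the phase transition for multiple change points without exact constants. The latter authors allow arbitrary further changes besides those to be detected, as we do.

Simultaneous confidence statements about change points are developed by Frick, Munk and Sieling (2014), Fang, Li and Siegmund (2020) and Fryzlewicz (2024). The scale-dependent thresholds used below follow the idea of Dümbgen and Spokoiny (2001).

The closest work is Jang and Walther (2024). They construct a valid family and use its disjoint members to bound the number of change points from below. They also find the sharp condition for *detecting* many change points simultaneously, with intervals that may overlap. That condition corresponds to the case $m=1$ of our Theorem 3, which is therefore not new. One can turn a detection result into a separation result by allotting each change point half of each adjacent segment, but this doubles the constant, from $16$ to $32$ when the number of changes is unrestricted. To our knowledge, the sharp condition for separation has not been determined before.

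Two tools come from spectral theory. Parts (i) and (ii) of Lemma 7 are a form of the classical chain sequence criterion for Jacobi matrices (Wall and Wetzel, 1944). The upper estimate in Proposition 5 uses a sum rule of Killip and Simon (2003).

## 2 Separation and type I error control

Write $h(a,x)=ax/(a+x)$, with $h(a,x)=0$ if $ax=0$. For $0\le e<s<t\le T$, the CUSUM statistic is
$$
\widehat D_{e,s,t}=h(s-e,t-s)^{1/2}\,\big|\bar X_{(e,s]}-\bar X_{(s,t]}\big|,
$$
where bars denote averages. Fix $\varepsilon\in(0,1]$, let $C_\varepsilon\ge3$ be the constant of Lemma 6, and put
$$
b(h)=(1+\varepsilon)\,\sigma\Big\{2\log\frac{C_\varepsilon T}{\alpha h}\Big\}^{1/2},\qquad 0<h\le T .
$$
Let $\mathcal I_\varepsilon$ consist of all $(e,t]$ such that $\widehat D_{e,s,t}>b\{h(s-e,t-s)\}$ for some $s$. This family is local.

**Algorithm 1** (restarted CUSUM). Given a starting time $\widehat t_0$, raise alarms at
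$$
\widehat t_k=\min\{t>\widehat t_{k-1}:\ (\widehat t_{k-1},t]\in\mathcal I_\varepsilon\},\qquad k=1,2,\dots,
$$
with $\min\emptyset=\infty$.

Apart from the thresholds, this is Algorithm 4 of Yu et al. (2020). It needs no knowledge of the spacings or jump sizes.

We say that Algorithm 1 separates $W$ if, when started at $\widehat t_0=\eta_0$, its first $m$ intervals $(\widehat t_{k-1},\widehat t_k]$ do. In that case $\mathcal I_\varepsilon$, which does not depend on $W$, also separates $W$. The choice $W=(0,T]$ describes one online pass through the data.

### 2.1 Analysis of Algorithm 1

If the interval for $\eta_k$ has $a_k$ observations before the change and $x_k$ after it, its signal is $\kappa_kh(a_k,x_k)^{1/2}$. Disjointness imposes $x_k+a_{k+1}\le\Delta_k$. The following quantity decides whether these constraints leave enough signal for every change point.

For $w\in(0,\infty)^m$ and $\ell=(\ell_0,\dots,\ell_m)\in(0,\infty)^{m+1}$, define
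$$
\lambda(w,\ell)=\max_{u\in\mathbb R^m,\ \|u\|=1}\ \sum_{k=0}^m\frac{(w_ku_k+w_{k+1}u_{k+1})^2}{\ell_k},
\tag{1}
$$
where $w_0u_0=w_{m+1}u_{m+1}=0$. This is the top eigenvalue of the tridiagonal matrix with diagonal entries $w_k^2/h(\ell_{k-1},\ell_k)$ and off-diagonal entries $w_kw_{k+1}/\ell_k$.

Let $b_k=b(h_k)$, where $h_k$ is the point of $[1/2,T]$ closest to $\sigma^2/\kappa_k^2$. Let $\mathcal V$ be the event that every member of $\mathcal I_\varepsilon$ contains a change point.

**Theorem 1.** *Under Assumption 1, $\mathbb P(\mathcal V)\ge1-\alpha$. Let $W$ be a window whose spacings are at least $\Delta\ge2$, and let $\beta\in(0,1)$. Suppose that*
$$
\lambda\Big(\Big(\frac{b_k+z_k}{\kappa_k}\Big)_{k=1}^m,\ (\Delta_k)_{k=0}^m\Big)<1-\frac1\Delta
$$
*holds in one of the following two senses:*

*(a) for all $z\ge0$ with $\|z\|\le\sigma\{\sqrt{2m}+\sqrt{2\log(1/\beta)}\}$;*

*(b) for $z_1=\dots=z_m=\sigma\sqrt{2\log(m/\beta)}$.*

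*Then the probability that $\mathcal V$ holds and Algorithm 1 does not separate $W$ is at most $\beta$.*

Condition (b) suggests measuring the strength of a window by
$$
\Gamma=\lambda\big((1/\kappa_k)_k,(\Delta_k)_k\big)^{-1/2}.
$$
The usual measure is the minimal energy $E=\min_k\kappa_kh(\Delta_{k-1},\Delta_k)^{1/2}$. It is obtained by replacing the top eigenvalue with the largest diagonal entry, and (1) gives $E^2/2\le\Gamma^2\le E^2$. For $m$ jumps of size $\kappa$ with all spacings equal to $\Delta$,
$$
E^2=\frac{\kappa^2\Delta}{2},\qquad \Gamma^2=\frac{\kappa^2\Delta}{4\cos^2\{\pi/(2m+2)\}} .
$$

## 3 Optimality

### 3.1 A lower bound for a single window

Let $\bar\Phi$ denote the standard normal tail function.

**Proposition 2.** *Let the noise be Gaussian and let $\mathcal I$ be valid at level $\alpha$. For every $f$ and every window $W$ with $m\ge1$,*
$$
\mathbb P(\mathcal I\text{ separates }W)\le|W|\;\bar\Phi\big\{\bar\Phi^{-1}(\alpha)-\Gamma/\sigma\big\}.
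$$

Suppose that $\Delta\to\infty$ and $\log T=o\{\log(1/\alpha)\}$. Theorem 1 and Proposition 2 then place the boundary for each individual window at $\Gamma\sim\sigma\sqrt{2\log(1/\alpha)}$.

### 3.2 The exact boundary for many windows

When $\alpha$ is fixed and there are many change points, the noise also enters the boundary. Somewhere in the stream it will weaken several consecutive jumps at once.

**Assumption 2.** The level $\alpha\in(0,1/2)$ is fixed. The integers $\Delta$ and $N$ and the ratio $n=T/\Delta$ tend to infinity, with $\log N/\log n\to\theta\in[0,1]$.

Fix $m\ge1$, $\ell\in(0,\infty)^{m+1}$ and $\nu\in(0,\infty)^m$. A window has *shape* $(\ell,\nu)$ if
$$
\Delta_k=\lfloor\ell_k\Delta\rfloor,\qquad \kappa_k=\nu_k\,\sigma\sqrt{2\log(n)/\Delta}.
$$
Define
$$
\Psi=\max_{z\ge0,\ \|z\|^2\le\theta}\ \lambda\Big(\Big(\frac{1+z_k}{\nu_k}\Big)_k,\ \ell\Big).
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

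*(i) Suppose that $\Psi<1$ and $\varepsilon$ is small enough. For any $f$ and any collection of at most $N$ windows of shape $(\ell,\nu)$, Algorithm 1 separates all of them with probability at least $1-\alpha-o(1)$.*

*(ii) Suppose that $\Psi>1$ and the noise is Gaussian. For every valid family there are an $f$ and at most $N$ disjoint windows of shape $(\ell,\nu)$ such that the family separates all of them with probability at most $\alpha+o(1)$.*

The $o(1)$ terms are uniform in $f$, the windows and the family. For $m=1$ the boundary reads $E\sim\sigma(\sqrt{2\log n}+\sqrt{2\log N})$.

We now turn to the model of Yu et al. (2020). Call a window *regular* if all its spacings are at least $\Delta$ and all its jumps are at least $\kappa$. It may contain any number of change points. For $\delta\in(0,1]$, set
$$
c^*(\theta,\delta)=2\,\sup_{m\ge1}\ \max_{z\ge0,\ \|z\|^2\le\theta}\ \lambda\big((1+z_k)_{k=1}^m,\ (1,\dots,1,\delta)\big).
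\tag{2}
$$

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $d=\lfloor\delta\Delta\rfloor$ and $\kappa^2\Delta=c\,\sigma^2\log n$, with $c>0$ and $\delta\in(0,1]$ fixed.*

*(i) Suppose that $c>c^*(\theta,\delta)$ and $\varepsilon$ is small enough. For any $f$ and any regular windows containing at most $N$ change points in total, Algorithm 1 separates all of them with delay $d$, with probability at least $1-\alpha-o(1)$.*

*(ii) Suppose that $c<c^*(\theta,\delta)$ and the noise is Gaussian. For every valid family there are an $f$ and windows as in (i) such that the family separates all of them with delay $d$ with probability at most $\alpha+o(1)$.*

*(iii) Suppose that $c<c^*(1,\delta)$ and the noise is Gaussian. Let $f$ alternate between $0$ and $\kappa$ every $\Delta$ observations, with the last segment absorbing any remainder. Then the probability that a valid local family separates $(0,T]$ with delay $d$ tends to zero.*

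Taking $W=(0,T]$ and $\theta=1$, parts (i) and (iii) identify $c^*(1,\delta)$ as the exact constant for one online pass through a regular signal. The windows used in (ii) have all spacings equal to $\Delta$, so $c^*(\theta,1)$ is also the critical constant when no delay is prescribed.

### 3.3 Connections with offline problems

The lower bounds above allow offline methods, and an online procedure matches them. For separation, the online and offline phase transitions therefore coincide, constants included.

Separation is, however, strictly harder than detection. The case $m=1$, $\ell=(1,1)$ of Theorem 3 gives the detection constant $4(1+\sqrt\theta)^2$, with which we now compare (2).

**Proposition 5.** *Let $y_\theta\ge0$ solve $\sinh y-y=2\theta$.*

*(i) $c^*(0,\delta)=2/\{x(1-x)\}$, where $x=\min(\delta,1/2)$.*

*(ii) $4(1+\sqrt\theta)^2<c^*(\theta,1)\le4+4\cosh y_\theta$.*

*(iii) $c^*(\theta,1)=8+\{2+o(1)\}(12\theta)^{2/3}$ as $\theta\to0$.*

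*(iv) $18.8<c^*(1,1)<21$.*

The critical values of $\kappa^2\Delta/\{\sigma^2\log(T/\Delta)\}$ are thus as follows.

| Number of change points | Detection | Separation |
|---|---|---|
| $n^{o(1)}$ | $4$ | $8$ |
| $n^\theta$, $\theta$ small | $4+8\theta^{1/2}+\cdots$ | $8+2(12\theta)^{2/3}+\cdots$ |
| unrestricted | $16$ | $c^*(1,1)\in(18.8,21)$ |

The proof of (iii) explains the exponent $2/3$. An asymptotically least favourable fluctuation weakens about $\theta^{-1/3}$ consecutive jumps slightly, following a $\operatorname{sech}^2$ profile, and the delays accumulate along this run. The same profile is extremal in the corresponding eigenvalue problem for Schrödinger operators (Keller, 1961).

By (i), when $\theta=0$ and $c>8$ the shortest achievable delay is asymptotically $\Delta(1-\sqrt{1-8/c})/2$. As $c$ decreases to $8$ the delay rises only to $\Delta/2$, and below $8$ separation is impossible.

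## 4 Discussion

Discarding the past at every alarm loses nothing, to first order, among methods that certify each change point by an interval of its own. Knowledge of $T$ is not essential. For $t\in(2^{j-1},2^j]$ one can use the thresholds with $(T,\alpha)$ replaced by $(2^j,\alpha/(2j^2))$. The constants are then unchanged whenever $\log\log T=o(\log n)$.

There are three limitations. First, we have no closed form for $c^*(1,1)$. Second, the signals in Theorems 3(ii) and 4(ii) have irregular stretches between the windows. For signals that are regular throughout, our matching lower bound covers local families only. Third, the lower bounds concern intervals that are valid for all mean vectors, and do not apply to point estimates that carry no such guarantee.

## Appendix A. Concentration inequalities and auxiliary results

Throughout the proofs we take $\sigma=1$, and $C$ denotes an absolute constant.

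**Lemma 6.** *Let $\xi_{e,s,t}=h(s-e,t-s)^{1/2}(\bar\xi_{(e,s]}-\bar\xi_{(s,t]})$. For each $\varepsilon\in(0,1]$ there is $C_\varepsilon\ge3$ such that, with probability at least $1-\alpha$,*
$$
|\xi_{e,s,t}|\le b\{h(s-e,t-s)\}\quad\text{for all }0\le e<s<t\le T .
$$

*Proof.* Let $S_j=\xi_1+\dots+\xi_j$ and $L(x)=\log\{3T/(\alpha x)\}$.

Step 1. There are at most $T/2^j$ dyadic intervals of length $2^j$. The noise sum over any one of them exceeds $\{6\cdot2^jL(2^j)\}^{1/2}$ in absolute value with probability at most $2\{\alpha2^j/(3T)\}^3$. These probabilities add up to less than $\alpha/2$. Every interval is a disjoint union of dyadic intervals, at most two of each length. Hence, with probability at least $1-\alpha/2$,
$$
|S_v-S_u|\le C\{xL(x)\}^{1/2}\quad\text{whenever }|v-u|\le x\le T .
\tag{3}
$$

Step 2. Fix a power of two $M\ge4$. Let $s-e\in[A,2A)$ and $t-s\in[B,2B)$, where $A$ and $B$ are powers of two, and put $H=\min(A,B)$. Round $e$, $s$ and $t$ down to multiples of $\max(1,A/M)$, $\max(1,H/M)$ and $\max(1,B/M)$, obtaining $(e',s',t')$.

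Each pair $(A,B)$ yields at most $CM^3T/H$ rounded triples. Each $H$ arises from at most $2\{1+\log_2(T/H)\}$ pairs. The sum of $\{1+\log_2(T/H)\}(H/T)^\varepsilon$ over $H$ is bounded in terms of $\varepsilon$ alone. A union bound therefore gives $C'=C'(\varepsilon,M)\ge3$ such that, with probability at least $1-\alpha/2$, all rounded triples satisfy
$$
|\xi_{e',s',t'}|\le\big[2(1+\varepsilon)\log\{C'T/(\alpha H)\}\big]^{1/2}.
$$

Step 3. The variable $\xi_{e,s,t}$ is a combination of $S_s-S_e$ and $S_t-S_s$, with coefficients of size at most $A^{-1/2}$ and $B^{-1/2}$. Rounding changes these coefficients by a relative amount at most $C/M$. It moves the three endpoints by at most $A/M$, $H/M$ and $B/M$. By (3),
$$
|\xi_{e,s,t}-\xi_{e',s',t'}|\le C\{L(H/M)/M\}^{1/2}\le C\{(1+\log M)/M\}^{1/2}L(H)^{1/2}.
$$
Choose $M$ so that the factor multiplying $L(H)^{1/2}$ is at most $\sqrt2\,(1+\varepsilon-\sqrt{1+\varepsilon})$. Since $h(s-e,t-s)<2H$, the lemma holds with $C_\varepsilon=2C'$. ∎

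The maximum in (1) is attained at some $u\ge0$. Consequently $\lambda$ is nondecreasing in each $w_k$, nonincreasing in each $\ell_k$, and at least as large as each
$$
\lambda_{i:j}=\lambda\big((w_i,\dots,w_j),(\ell_{i-1},\dots,\ell_j)\big).
$$
Also, $\lambda(sw,t\ell)=s^2t^{-1}\lambda(w,\ell)$ for $s,t>0$.

**Lemma 7.** *Let $a_k,x_k\ge0$ for $k=1,\dots,m$, and put $x_0=a_{m+1}=0$.*

*(i) If $x_k+a_{k+1}\le\ell_k$ for $0\le k\le m$, and $h(a_k,x_k)\ge w_k^2$ for $1\le k\le m$, then $\lambda(w,\ell)\le1$.*

*(ii) If all these inequalities are reversed, then $\lambda(w,\ell)\ge1$.*

*(iii) For every integer $M\ge2$, $\ \lambda(w,\ell)\le\frac{M}{M-1}\max_{0\le j-i<M}\lambda_{i:j}$.*

*Proof.* Write $v_k=w_ku_k$. When the $a_k$ and $x_k$ are positive, the Cauchy–Schwarz inequality gives
$$
\sum_{k=0}^m\frac{(v_k+v_{k+1})^2}{x_k+a_{k+1}}\le\sum_{k=1}^mv_k^2\Big(\frac1{a_k}+\frac1{x_k}\Big)=\sum_{k=1}^m\frac{w_k^2u_k^2}{h(a_k,x_k)} .
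$$
This proves (i). Equality holds if $v_k/x_k=v_{k+1}/a_{k+1}$ for $1\le k<m$, and choosing such a $v\ne0$ proves (ii) in the positive case. In general, add $\gamma>0$ to $a_k$, $x_k$ and $w_k^2$ for $1\le k\le m$. The hypotheses of (ii) persist, because $h(a+\gamma,x+\gamma)\le h(a,x)+\gamma$. Then let $\gamma\to0$.

For (iii), take a maximiser $u\ge0$. Restrict it to each integer translate of $\{1,\dots,M\}$ and add up the resulting quadratic forms. Each square term appears $M$ times and each cross term $M-1$ times, so the total is at least $(M-1)\lambda(w,\ell)$. The squared norms of the restrictions add up to $M$, so the total is at most $M\max\lambda_{i:j}$. ∎

**Lemma 8.** *Let $W$ have spacings at least $\Delta\ge2$, and let $1\le d_k\le\Delta_k$ be integers. There are random variables $Z_1,\dots,Z_m\ge0$ with*
$$
\mathbb P(Z_k>z\mid Z_1,\dots,Z_{k-1})\le\exp(-z^2/2),\qquad z\ge0,
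\tag{4}
$$
*such that the following holds on $\mathcal V$. Either Algorithm 1 separates $W$ with $\widehat t_k\le\eta_k+d_k$ for all $k$, or, for some $k$,*
$$
\lambda\Big(\Big(\frac{b_j+Z_j}{\kappa_j}\Big)_{j=1}^k,\ (\Delta_0,\dots,\Delta_{k-1},d_k)\Big)\ge1-\frac1\Delta .
\tag{5}
$$
*This remains true if the $\kappa_j$, here and in the definition of $b_j$, are only positive lower bounds on the jump sizes.*

*Proof.* Step 1. Let $\mathcal A_k$ be the event that $\eta_j<\widehat t_j\le\eta_j+d_j$ for $1\le j\le k$. On $\mathcal A_{k-1}$ define
$$
a_k=\eta_k-\widehat t_{k-1},\qquad x_k=\min\{(\widehat t_k-1-\eta_k)_+,\,d_k\},\qquad Z_k=\{\kappa_kh(a_k,x_k)^{1/2}-b_k\}_+ .
$$
Off $\mathcal A_{k-1}$, set $Z_k=0$.

Step 2. Condition on values of $\widehat t_1,\dots,\widehat t_{k-1}$ for which $\mathcal A_{k-1}$ holds, and write $e=\widehat t_{k-1}$. The noise after time $e$ keeps its original law. Let $x$ be the least integer in $[1,d_k]$ with $\kappa_kh(a_k,x)^{1/2}>b_k+z$. If there is none, then $Z_k\le z$.

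Otherwise $Z_k>z$ implies $x\le x_k$, so there is no alarm at time $\eta_k+x$. Since $b_k\ge1$, we have $h(a_k,x)\ge\max(\kappa_k^{-2},1/2)\ge h_k$. The threshold at the triple $(e,\eta_k,\eta_k+x)$ is therefore at most $b_k$, while the signal there exceeds $b_k+z$. The absence of an alarm forces $\xi_{e,\eta_k,\eta_k+x}$ to exceed $z$ in the direction opposite to the signal. This has conditional probability at most $\exp(-z^2/2)$, which proves (4).

Step 3. On $\mathcal V\cap\mathcal A_m$, the $k$th interval contains a change point, which can only be $\eta_k$. So $W$ is separated as required.

Suppose instead that $\mathcal V$ and $\mathcal A_{k-1}$ hold but $\mathcal A_k$ fails. The event $\mathcal V$ excludes $\widehat t_k\le\eta_k$, so $x_k=d_k$. Moreover $a_1=\Delta_0$, $x_j+a_{j+1}=\Delta_j-1$ for $1\le j<k$, and $h(a_j,x_j)\le(b_j+Z_j)^2/\kappa_j^2$ for $j\le k$. Lemma 7(ii) with $\ell=(1-1/\Delta)(\Delta_0,\dots,\Delta_{k-1},d_k)$ gives (5). ∎

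By (4), the sum of $M$ consecutive $Z_k^2$ is stochastically dominated by $\chi^2_{2M}$. Gaussian concentration then yields
$$
\mathbb P\big\{\|(Z_{i+1},\dots,Z_{i+M})\|>\sqrt{2M}+\sqrt{2\log(1/\beta)}\big\}\le\beta .
\tag{6}
$$

## Appendix B. Proofs of the main results

**Proof of Theorem 1.** If $f$ is constant on $(e,t]$, then $\widehat D_{e,s,t}=|\xi_{e,s,t}|$. Lemma 6 therefore gives $\mathbb P(\mathcal V)\ge1-\alpha$.

Apply Lemma 8 with $d_k=\Delta_k$. By (6), $Z$ lies in the ball of (a) with probability at least $1-\beta$. By (4), $\max_kZ_k\le\sqrt{2\log(m/\beta)}$ with probability at least $1-\beta$. In either case, the hypothesis and the monotonicity of $\lambda$ exclude (5) for every $k$. ∎

**Proof of Proposition 2.** Suppose that the intervals $I_k=(\eta_k-a_k,\eta_k+x_k]$ separate $W$. On $I_k$, the Euclidean distance from $f$ to the constants is $\kappa_kh(a_k,x_k)^{1/2}$. Let $\mu$ be the smallest of these distances. Lemma 7(i) with $w_k=\mu/\kappa_k$ gives $\mu\le\Gamma$.

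For $\eta_0\le e<\eta_{m+1}$, let $t(e)$ be the largest $t\le T$ such that $f$ is within distance $\Gamma$ of a constant on $(e,t]$. We have shown that separation forces $\mathcal I$ to have a member inside some $(e,t(e)]$.

Fix $e$. If $f$ is replaced on $(e,t(e)]$ by its average, this event has probability at most $\alpha$, by validity. By the Neyman–Pearson lemma, its probability under $f$ is at most $\bar\Phi\{\bar\Phi^{-1}(\alpha)-\Gamma\}$. Summing over $e$ completes the proof. ∎

**Proof of Theorem 3.** Write $b_*=\sqrt{2\log n}$.

*Part (i).* Since $T/h_k=O(n\log n)$, we eventually have $b_k\le(1+2\varepsilon)b_*$. With $\beta=1/(N\log n)$, the radius in Theorem 1(a) is eventually at most $(\sqrt\theta+\varepsilon)b_*$.

If $\zeta\ge0$ and $\|\zeta\|\le(\sqrt\theta+\varepsilon)b_*$, then $z=\sqrt\theta\,\zeta/\{(\sqrt\theta+\varepsilon)b_*\}$ satisfies
$$
\|z\|^2\le\theta,\qquad b_k+\zeta_k\le(1+3\varepsilon)(1+z_k)\,b_* .
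\tag{7}
$$
The eigenvalue in Theorem 1(a) is thus at most $(1+3\varepsilon)^2\Psi+o(1)$. For small $\varepsilon$ this is eventually below $1-1/\min_k\Delta_k$. A union bound over the windows shows that the failure probability is at most $\alpha+1/\log n$.

*Part (ii).* Let $z$ attain $\Psi$, and choose $\gamma\in(0,1/2)$ with $(1-2\gamma)^2\Psi>1$. Let $g$ be a mean vector on a block of length $B\asymp\Delta$ that begins with a window $W$ of shape $(\ell,\nu)$. Any remaining entries of the block repeat the last level of $W$. Put $w_k=(1-2\gamma)(1+z_k)b_*/\kappa_k$. Then $\lambda(w,(\Delta_k)_k)>1$ and $w_k^2\asymp\Delta$.

Step 1. We cut the window into cells that carry too little signal. Set $\tau_0=\eta_0$. Given $\tau_{k-1}<\eta_k$, let $\tau_k$ be the least integer strictly between $\eta_k$ and $\eta_{k+1}$ with
$$
h(\eta_k-\tau_{k-1},\tau_k-\eta_k)\ge w_k^2 .
$$
If there is none, set $\tau_k=\eta_{k+1}$ and stop. By Lemma 7(i), the construction stops at some $k=p\le m$. Call $R_k=(\tau_{k-1},\tau_k]$, $1\le k\le p$, the cells.

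Let $E_k$ be the distance from $g$ to the constants on $R_k$. Since $h(a,x)\le h(a,x-1)+1$, we eventually have
$$
E_k\le\kappa_k(w_k^2+1)^{1/2}\le(1-\gamma)(1+z_k)\,b_* .
\tag{8}
$$

Any family that separates $W$ has a member inside a cell. Indeed, write $I_k=(e_k,t_k]$ and take the least $k\le p$ with $t_k\le\tau_k$. It exists because $t_p\le\eta_{p+1}=\tau_p$. By minimality and disjointness $e_k\ge\tau_{k-1}$, so $I_k\subset R_k$.

Step 2. We construct alternatives to $g$. Let $\psi_k$ be the unit vector supported on $R_k$ and proportional there to $g-\bar g_{R_k}$. These vectors are orthonormal, and $g=g^\perp+\sum_kE_k\psi_k$, where $g^\perp$ is constant on each cell. Put $y_k=E_k/(1+z_k)$ and
$$
g^{(0)}=g,\qquad g^{(j)}=g^\perp+\sum_{k\ne j}y_k\psi_k,\quad 1\le j\le p .
$$
For $j\ge1$, the vector $g^{(j)}$ is constant on $R_j$.

Let $P_j$ be the law of the block with mean $g^{(j)}$. Under $P_j$, the vector $V=(\langle X,\psi_k\rangle)_{k\le p}$ is Gaussian with identity covariance and some mean $\mu^{(j)}$. The residual $X-\sum_kV_k\psi_k$ is independent of $V$, and its law does not depend on $j$. By (8),
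$$
\|\mu^{(0)}-y\|\le(1-\gamma)\sqrt\theta\,b_*,\qquad \|\mu^{(j)}-y\|=y_j\le(1-\gamma)b_*\quad(j\ge1).
$$

Let $Q$ be the law under which $V$ is uniform on $y+[0,1]^p$ and the residual is as before. Comparing densities gives
$$
P_j\ge q_jQ,\qquad q_j=(2\pi)^{-p/2}\exp\big\{-(\|\mu^{(j)}-y\|+\sqrt p)^2/2\big\}.
\tag{9}
$$
Here $nq_j\to\infty$ for every $j\ge0$, and $Nq_0\to\infty$. When $\theta=0$, the last claim holds because $q_0$ is bounded away from zero.

Step 3. We randomise the signal. Split the time axis into $G=\lfloor T/B\rfloor\asymp n$ blocks, and give any remainder mean zero. Assign the blocks independent types in $\{0,\dots,p\}$, with probabilities
$$
\pi_0=\min(N,G)/(2G),\qquad \pi_1=\dots=\pi_p=(1-\pi_0)/p .
$$
A block of type $j$ has mean $g^{(j)}$. The number $\rho=\min_j\pi_jq_j$ satisfies $G\rho\to\infty$.

By (9), the data can be generated as follows. A block of type $j$ is *flagged* with probability $\rho/\pi_j$, and is then drawn from $Q$. Otherwise it is drawn from the normalisation of $P_j-(\rho/\pi_j)Q$.

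The number $F$ of flagged blocks is binomial with mean $(p+1)G\rho$, so it tends to infinity in probability. Given the data, the flags and $\mathcal I$, the types of the flagged blocks are independent and uniform on $\{0,\dots,p\}$.

Step 4. For each flagged block, at least one type produces an error. If $\mathcal I$ has a member inside cell $j$ of the block, then under type $j$ this member contains no change point. If it has no member inside any cell, then under type $0$ the window is not separated, by Step 1. The probability that neither error occurs in any block is therefore at most $\mathbb E\{p/(p+1)\}^F=o(1)$.

Errors of the first kind have probability at most $\alpha$, by validity. Hence all windows of type $0$ are separated with probability at most $\alpha+o(1)$. With probability tending to one there are at most $N$ such windows. Some fixed assignment of types therefore has the claimed property. ∎

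**Proof of Theorem 4.** *Part (i).* Choose $M$ and $\varepsilon$ so that
$$
\frac{M}{M-1}(1+3\varepsilon)^2c^*(\theta,\delta)<c .
$$
Apply Lemma 8 to each window, with $d_k=d$ and with $\kappa$ as the lower bound on every jump. Use (6) with $\beta=1/(N\log n)$ and a union bound over the at most $N$ starting indices. With probability $1-o(1)$, every run of at most $M$ consecutive $Z_k$ has norm at most $(\sqrt\theta+\varepsilon)b_*$.

Each such run satisfies (7), with $\zeta$ equal to the run. The corresponding lengths in (5) are at least $(\Delta,\dots,\Delta,d)$. By Lemma 7(iii) and (2), the left side of (5) is at most
$$
\frac{M}{M-1}(1+3\varepsilon)^2\,\frac{b_*^2}{\kappa^2\Delta}\cdot\frac{c^*(\theta,\delta)}2\,\{1+o(1)\}.
$$
Since $b_*^2/(\kappa^2\Delta)=2/c$, this is eventually below $1-1/\Delta$. So (5) fails for every window and every $k$.

*Part (ii).* By (2), there is an $m$ for which the shape $\ell=(1,\dots,1,\delta)$, $\nu_k=\sqrt{c/2}$ has $\Psi>1$. Repeat the proof of Theorem 3(ii) with $B=(m+1)\Delta$ and with $\lfloor N/m\rfloor$ in place of $N$. Each block of type $0$ is a regular window. Separating it with delay $d$ entails separating its initial window of shape $(\ell,\nu)$.

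*Part (iii).* Choose $m$ as in (ii), with $\theta=1$. By monotonicity we may take $m$ odd. The signal then begins with $G$ identical blocks $g$ of length $(m+1)\Delta$. Apply Steps 1 and 2 of the preceding proof to $g$.

Let $\mathcal B_{ij}$ be the event that $\mathcal I$ has a member inside cell $j$ of block $i$, and let $\mathcal B_i=\bigcup_j\mathcal B_{ij}$. By locality, these events depend only on the data in block $i$.

Fix $j\ge1$. Validity for the signal in which all blocks have type $j$ gives $\prod_i\{1-P_j(\mathcal B_{ij})\}\ge1-\alpha$. Hence $\sum_iP_j(\mathcal B_{ij})\le1$, and (9) yields
$$
\sum_{i=1}^GQ(\mathcal B_i)\le\sum_{j=1}^p\frac1{q_j}=o(G).
$$

The signal $f$ has a change point between consecutive blocks. Separating $(0,T]$ with delay $d$ therefore separates the initial window of each block, and so implies every $\mathcal B_i$. By independence and (9), this has probability at most
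$$
\prod_{i=1}^G\big[1-q_0\{1-Q(\mathcal B_i)\}\big]\le\exp\big[-q_0G\{1-o(1)\}\big]\to0. \qquad∎
$$

**Proof of Proposition 5.** *Part (i).* Lemma 7(i) with $a_k=1-x$, $x_k=x$ and $w_k^2=x(1-x)$ gives the upper bound. For the lower bound we evaluate the sum in (1) with $w_k=1$.

If $\delta\ge1/2$, the vector $u=(1,\dots,1)$ gives at least $4(m-1)$. If $\delta<1/2$, the vector $u_k=\{\delta/(1-\delta)\}^{m-k}$ gives
$$
\frac{\|u\|^2}{\delta(1-\delta)}-\frac{\delta u_1^2}{1-\delta}.
$$
In both cases, divide by $\|u\|^2$ and let $m\to\infty$.

*Part (ii).* For $m=2$ and $z=(0,\sqrt\theta)$, the matrix has a diagonal entry $2(1+\sqrt\theta)^2$ and a nonzero off-diagonal entry. This gives the strict lower bound.

For the upper bound we use the $P_2$ sum rule of Killip and Simon (2003), with its nonnegative entropy term dropped. Consider a Jacobi matrix on the half-line with zero diagonal and off-diagonal entries $s_i>0$, all but finitely many equal to $1$. List its eigenvalues outside $[-2,2]$, of both signs, and write their absolute values as $2\cosh(y_j/2)$ with $y_j>0$. The sum rule gives
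$$
\sum_j(\sinh y_j-y_j)\le\sum_i(s_i^2-1-2\log s_i).
\tag{10}
$$

Let $w_k=1+z_k$ with $z\ge0$ and $\|z\|^2\le\theta$. By (1), $\lambda(w,(1,\dots,1))^{1/2}$ is the top eigenvalue of the matrix of size $2m+1$ with zero diagonal and off-diagonal entries $w_1,w_1,\dots,w_m,w_m$. Extend this matrix to the half-line with off-diagonal entries $1$. The top of the spectrum cannot decrease.

If the top of the spectrum exceeds $2$, it is an eigenvalue $2\cosh(y/2)$, and its negative is also an eigenvalue. Since $w_k^2-1-2\log w_k\le2z_k^2$, inequality (10) gives $2(\sinh y-y)\le4\theta$. In all cases, then,
$$
\lambda(w,(1,\dots,1))\le4\cosh^2(y_\theta/2)=2+2\cosh y_\theta .
$$

*Part (iii).* The upper bound follows from (ii), because $y_\theta\sim(12\theta)^{1/3}$. For the lower bound, let $s\to0$ and define, for $k\in\mathbb Z$,
$$
v_k=\operatorname{sech}(sk),\qquad z_k=s^2v_k^2/4,\qquad u_k=v_k/(1+z_k).
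$$
Riemann sums give
$$
\|v\|^2\sim\frac2s,\qquad\sum_k(v_{k+1}-v_k)^2\sim\frac{2s}3,\qquad\sum_kz_kv_k^2\sim\frac s3,\qquad\|z\|^2\sim\frac{s^3}{12}.
$$
Consequently
$$
\frac{\sum_k(v_k+v_{k+1})^2}{\|u\|^2}=\frac{4\|v\|^2-\sum_k(v_{k+1}-v_k)^2}{\|v\|^2-\{2+o(1)\}\sum_kz_kv_k^2}=4+s^2\{1+o(1)\}.
$$
For fixed $s$, finite truncations of $u$ and $z$ approach this ratio and do not increase $\|z\|$. It remains to choose $s\sim(12\theta)^{1/3}$ with $\|z\|^2\le\theta$.

*Part (iv).* Take $m=5$, $z=(0,\,0.22,\,0.95,\,0.22,\,0)$ and $u=(1,6,16,6,1)$. Then $\|z\|^2=0.9993$ and
$$
c^*(1,1)\ge2\cdot\frac{2(1+8.32^2+38.52^2)}{330}>18.8 .
$$
Since $\sinh(2.13)>4.13$, we have $y_1<2.13$. Therefore $\cosh y_1=\{1+(2+y_1)^2\}^{1/2}<4.25$, and (ii) gives $c^*(1,1)<21$. ∎
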